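# How Long Does Socially Aware Learning Cooperate? Sharp Thresholds for SA-IGA under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Socially aware gradient ascent (SA-IGA) gives each learner a social attitude, which rises when the learner earns more than the group average and falls when it earns less. Without noise, high attitudes make cooperation stable. We ask whether cooperation lasts when attitudes respond to noisy rewards, and show that the initialization is forgotten. For two agents, we determine the prisoner's dilemmas in which cooperation lasts, apart from boundary cases. For $N$ agents with slowly moving attitudes in a public goods game, we determine the total attitude on exponential time scales and in the long run. Under exploration or symmetric payoff shocks, the group ends in full cooperation if the multiplier exceeds $(N+1)/2$, and in full defection if it is smaller. With individual multipliers, only the smallest and the largest matter. Skewed shocks move the threshold between the sharp limits $2-1/N$ and $N-1+1/N$.

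**Keywords:** Multiagent Learning · Social Welfare · Gradient Ascent · Large Deviations

## 1 Introduction

Agents that learn to maximize their own payoffs often defect in social dilemmas. A designer can counter this by making them care about the group, but unconditional concern invites exploitation. The SA-IGA algorithm of Zhang et al. [1] therefore makes the concern adaptive. Each agent weights the average payoff by a social attitude $w_i\in[0,1]$, and moves $w_i$ in proportion to its payoff advantage over the group.

The analysis in [1] is deterministic. In the prisoner's dilemma (PD) it finds a continuum of stable cooperative states with high attitudes, and a continuum of stable defecting states with low attitudes. This suggests that the designer can choose the outcome by choosing the initial attitudes. In practice, agents explore and rewards contain luck. *Does the designer's choice survive, and if not, what replaces it?*

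The question turns on a special feature of SA-IGA. Advantages over the average sum to zero, so the update only redistributes attitude among the agents. The total changes only when an attitude is clipped at $0$ or $1$. The long-run outcome is thus decided by the projection step, through a competition between two kinds of rare event.

In this paper we resolve that competition. Our main result concerns the $N$-agent public goods game with multipliers $r_1,\dots,r_N$, when attitudes move slowly relative to policies. The noise law and $N$ determine two constants $\kappa_+,\kappa_->0$. From every initial state, long-run cooperation is asymptotically full if

$$\kappa_+(r_{\min}-1)>\kappa_-(N-r_{\max}),$$

and vanishes if the inequality is reversed. We also find the exact exponential time scale on which the initialization is forgotten. For two agents we treat every PD, at any ratio of learning rates. Table 1 collects the resulting conditions.

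| Game | Noise | Condition for lasting cooperation |
|---|---|---|
| PD with payoffs $\mathsf T>\mathsf R>\mathsf P>\mathsf S$ | any | $4\mathsf R>3\mathsf T+\mathsf S$ and $2(\mathsf R-\mathsf P)>\mathsf T-\mathsf S$ |
| Donation game, benefit $b$, cost $c$ | any | $b>3c$ |
| Public goods, multiplier $r$ | symmetric | $r>(N+1)/2$ |
| Public goods, multipliers $r_i$ | symmetric | $r_{\min}+r_{\max}>N+1$ |
| Public goods, multiplier $r$ | limit of rare large losses | $r>2-1/N$ |
| Public goods, multiplier $r$ | limit of rare large gains | $r>N-1+1/N$ |

**Table 1.** Thresholds for the noise model of Section 4.

Section 2 discusses earlier work and Section 3 gives the background. Section 4 defines the noisy model and analyzes the PD. Section 5 proves the results for $N$ agents. Section 6 evaluates them for specific noise laws and for two benchmarks of [1], and Section 7 concludes.

## 2 Related Works

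Gradient ascent in games was analyzed by Singh, Kearns and Mansour [2], and extended by Bowling and Veloso [3] and by Zinkevich [4]. SA-IGA [1] adds the adaptive attitude. Its theory concerns the local stability of equilibria in noiseless two-agent games, and its public goods results are three-agent simulations. The inequity-averse preferences of Fehr and Schmidt [5] were brought to reinforcement learning by Hughes et al. [6]. Gemp et al. [7] let agents learn how to mix their losses, by a different rule.

The selection of long-run outcomes by noise is the subject of stochastic stability theory [8, 9]. It is known that the selection can depend on the noise [10], and that drift along continua of equilibria can matter [11]. Noise selects cooperative outcomes under aspiration learning [12] and under the rule of Marden, Young and Pao [13]. More recently, Wang et al. [14] study payoff noise under imitation, and Geng et al. [15] give a weak-noise selection criterion for a reduced model of Q-learning. Foster, Knight and Krapohl [16] solve introspection dynamics in the heterogeneous public goods game, where the threshold for agent $i$ is $r_i>N$.

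None of these results covers SA-IGA under noise. Here the noise preserves the quantity that separates cooperative from defecting equilibria, so selection takes place entirely at the boundary. Our proofs borrow the exponential time scales of Freidlin and Wentzell [17] and the squared-distance argument of [4]. They also use the link between conservation, order preservation and $\ell^1$ contraction identified by Crandall and Tartar [18].

## 3 Background

### 3.1 Game theory

There are $N\ge2$ agents, each of whom cooperates (action 1) or defects (action 0). Agent $i$ cooperates with probability $p_i$ and has expected payoff $V_i(p)$. For $v\in\mathbb R^N$, let $\bar v$ be the mean of its coordinates and let $Hv=v-\bar v\mathbf 1$. Inequalities between vectors are coordinatewise, and $e_i$ is the $i$th unit vector.

In the **public goods game**,
$$V_i(p)=\frac1N\sum_jr_jp_j-p_i,\qquad 1<r_j<N .$$
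In the **PD**, $N=2$. Mutual cooperation pays $\mathsf R$, mutual defection pays $\mathsf P$, and a lone defector gets $\mathsf T$ while the cooperator gets $\mathsf S$. Rescaling all rewards only rescales the learning rates, so we take $\mathsf T-\mathsf S=1$. Both games then satisfy
$$HV(p)=-Hp.\tag{1}$$

### 3.2 Socially aware gradient ascent

Let $\alpha_\pi,\alpha\in(0,1]$ be the learning rates of policies and attitudes, and let $\Pi$ denote projection onto $[0,1]$ in each coordinate. An SA-IGA agent ascends $(1-w_i)V_i+w_i\bar V$ in $p_i$. In our games this gives
$$p_i^{t+1}=\Pi\Big(p_i^t+\alpha_\pi\tfrac{N-1}{N}\,(w_i^t-\vartheta_i^t)\Big).\tag{2}$$
In the public goods game, $\vartheta_i^t$ is the constant
$$\theta_i=\frac{N-r_i}{N-1}\in(0,1).$$
In the PD,
$$\vartheta_i^t=\theta_C\,p^t_{-i}+\theta_D\,(1-p^t_{-i}),\qquad \theta_C=2(\mathsf T-\mathsf R),\quad \theta_D=2(\mathsf P-\mathsf S).$$
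The noiseless attitude update is $w^{t+1}=\Pi(w^t+\alpha HV(p^t))$.

### 3.3 Two tools from probability

**Mogulskii's theorem** [19, Section 5.1]. Let $\omega^0,\omega^1,\dots$ be i.i.d. random vectors whose log moment generating function is finite everywhere, and let $I$ be its Legendre transform. As $\alpha\to0$, the paths
$$\Omega(\tau)=\alpha\sum_{t<\lfloor\tau/\alpha\rfloor}\omega^t,\qquad 0\le\tau\le T,$$
satisfy a large deviation principle in the supremum norm, with speed $1/\alpha$. The rate is $\int_0^TI(\dot\Omega)\,d\tau$ for absolutely continuous paths starting at $0$, and is infinite otherwise. Its sublevel sets are compact.

**The Skorokhod map** [20]. This map keeps a path in a compact interval by adding a term that increases only at the lower endpoint and decreases only at the upper endpoint. It is Lipschitz in the supremum norm. On step paths it amounts to projecting after every step. It therefore does not increase variation on any time interval, and so preserves absolute continuity.

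## 4 SA-IGA with Noisy Rewards

In round $t$, agent $i$ has an intended action $m_i^t$. This is either a Bernoulli$(p_i^t)$ sample or, as in [1], the number $p_i^t$ itself. All results hold under both conventions. With probability $\delta\in[0,1)$, independently, the agent explores and replaces $m_i^t$ by a fair coin.

If $a^t$ is the resulting action profile, agent $i$ receives $V_i(a^t)+\xi_i^t$. The shocks $\xi_i^t$ are i.i.d. and independent of the other random draws. They have mean zero and an everywhere finite moment generating function.

Policies still follow (2), while attitudes respond to the rewards received. When $\delta=0$ and $m=p$, this is exactly SA-IGA in a game with lump-sum shocks, since such shocks change no gradient.

**Assumption N.** Either $\delta>0$ or $\mathbb P(\xi_1-\xi_2>1)>0$.

This says that an agent intending to cooperate can, by chance, out-earn one intending to defect. It is assumed throughout.

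### 4.1 Theoretical Modeling

Let $\chi_i^t$ be $0$ if agent $i$ explores and $1$ otherwise, and put
$$u_i^t=\xi_i^t+(1-\chi_i^t)(\tfrac12-a_i^t),\qquad f_i^t=\chi_i^t(m_i^t-\tfrac12).$$
By (1), the attitude update is
$$w^{t+1}=\Pi\big(w^t+\alpha H(u^t-f^t)\big).\tag{3}$$
The pairs $(\chi_i^t,u_i^t)$ are i.i.d. with mean $(\nu,0)$, where $\nu=1-\delta$. By Assumption N there are numbers $g>g'$ such that the events $u-\chi/2\ge g$ and $u+\chi/2\le g'$ both have positive probability. We call an agent *lucky* or *unlucky* accordingly.

The *mirror map* $(w,p,u,\vartheta)\mapsto(\mathbf 1-w,\mathbf 1-p,-u,\mathbf 1-\vartheta)$ preserves the form of (2) and (3). It exchanges cooperation with defection and replaces $\xi$ by $-\xi$.

We measure cooperation by
$$\Gamma_n=\frac1n\sum_{t<n}\bar p^{\,t}.$$
The letter $C$ denotes constants that depend only on the game and the noise law.

**Lemma 1.** *Let $\theta\in[0,1]^N$, $q^t=\mathbf 1-p^t$ and $s^t=\sum_i(w_i^t-\theta_i)$. If $\langle\vartheta^t-\theta,q^t\rangle\le0$ for all $t$, then*
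$$\frac1n\sum_{t<n}\mathbb E[\bar q^{\,t}s^t]\le C\Big(\alpha+\alpha_\pi+\frac1{n\alpha}+\frac1{n\alpha_\pi}\Big).$$

*Proof.* Put $x=w-\theta$ and $c_N=(N-1)/N$. The projections are nonexpansive and fix the points $q=0$ and $x=0$. The conditional mean of $H(u^t-f^t)$ is $\nu Hq^t$. Hence
$$|q^{t+1}|^2\le|q^t|^2-2c_N\alpha_\pi\langle x^t,q^t\rangle+C\alpha_\pi^2,$$
$$\mathbb E|x^{t+1}|^2\le\mathbb E|x^t|^2+2\nu\alpha\,\mathbb E\langle x^t,Hq^t\rangle+C\alpha^2 .$$
Divide by $2c_N\alpha_\pi$ and $2\nu\alpha$ respectively, take expectations, add, and sum over $t$. The claim follows from $\langle x,q\rangle-\langle x,Hq\rangle=\bar q\,s$. ∎

We also use the following *block argument*. Suppose that, for one fixed $n$, we have $\mathbb E\Gamma_n\ge1-\eta$ from every state of an invariant set. Then $\liminf_k\Gamma_k\ge1-\eta$ almost surely from these states. This is the strong law for bounded martingale differences, applied to consecutive blocks of $n$ rounds.

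### 4.2 Dynamics Analysis in the Prisoner's Dilemma

Put
$$\bar\theta=\tfrac12(\theta_C+\theta_D),\qquad\theta^+=\max(\theta_C,\bar\theta),\qquad\theta^-=\min(\theta_D,\bar\theta).$$
Note that $\theta_C,\theta_D>0$ and $\bar\theta=1-(\mathsf R-\mathsf P)<1$.

**Theorem 1.** *In a PD, for all learning rates and every initial state, the following hold almost surely.*

1. *From some round on, $w_1+w_2=1$.*
2. *If $\theta^+<1/2$, then $\liminf\Gamma_n\ge1-C(\alpha+\alpha_\pi)$.*
3. *If $\theta^->1/2$, then $\limsup\Gamma_n\le C(\alpha+\alpha_\pi)$.*
4. *If $\theta^+>1/2$, then $p_1+p_2\le\Sigma_*$ from some round on. Here $\Sigma_*<2$ depends only on the game, and $\Sigma_*=1$ if $\bar\theta\ge1/2$.*

*Proof.* When agent 1 is lucky and agent 2 is unlucky, the unprojected increment of $w_1$ is at least $\alpha(g-g')/2$, and that of $w_2$ is its negative. A run of such rounds, of a sufficiently large fixed length, leads from any state to $w=(1,0)$ and $p_2=0$. It also gives $p_1=1$ if $\theta_C,\theta_D<1$. Almost surely such a run occurs. Since $\Pi(1-v)=1-\Pi(v)$, the identity $w_1+w_2=1$ then persists. This proves part 1.

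From then on, the unprojected update of $\Sigma=p_1+p_2$ is
$$\phi(\Sigma)=\Sigma+\tfrac{\alpha_\pi}2\big(1-2\theta_D+(\theta_D-\theta_C)\Sigma\big).$$
This is increasing, because $|\theta_D-\theta_C|<2$. The signs of $\phi(1)-1$ and $\phi(2)-2$ are those of $1-2\bar\theta$ and $1-2\theta_C$. Clipping a policy at $0$ leaves $\Sigma\le1$, and clipping one at $1$ leaves $\Sigma\ge1$. Thus
$$\min\{1,\phi(\Sigma^t)\}\le\Sigma^{t+1}\le\max\{1,\phi(\Sigma^t)\}.\tag{4}$$

For part 4, take $\Sigma_*=1$ if $\bar\theta\ge1/2$. Otherwise take the fixed point of $\phi$ in $(1,2)$. The lucky run enters $\{\Sigma\le\Sigma_*\}$, which is invariant by (4).

For part 2, we apply Lemma 1 and the block argument with $\theta=(\theta^+,\theta^+)$, so that $s^t=1-2\theta^+>0$. If $\theta_C\ge\theta_D$, the hypothesis of the lemma holds because $\vartheta_i\le\theta_C=\theta^+$. If $\theta_C<\theta_D$, then $\theta^+=\bar\theta$ and $\theta_D<1$. In that case the lucky run enters $\{\Sigma\ge1\}$, which is invariant by (4). On this set $q_1+q_2\le1$, so $4q_1q_2\le q_1+q_2$ and
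$$\langle\vartheta,q\rangle=\theta_C(q_1+q_2)+2(\theta_D-\theta_C)q_1q_2\le\bar\theta\,(q_1+q_2),$$
as required.

The only properties of the thresholds needed for part 2 were $0\le\theta^+<1/2$, $|\theta_C-\theta_D|<2$ and $\theta_C,\theta_D<1$. When $\theta^->1/2$, the mirrored thresholds $(1-\theta_D,1-\theta_C)$ have these properties. This gives part 3. ∎

Whatever the designer supplies, the pair ends up sharing exactly one unit of attitude. The condition $\theta^+<1/2$ says that mutual cooperation is a strict and risk-dominant equilibrium for two agents with attitude $1/2$.

## 5 Games with Multiple Agents

For $N\ge3$ the total attitude no longer locks at a fixed value, and a different argument is needed. We study the public goods game in the *slow-attitude limit*
$$\alpha_\pi\to0,\qquad\varepsilon=\alpha/\alpha_\pi\to0,$$
with no relation imposed between the two. "Eventually" means for all sufficiently small $\alpha_\pi$ and $\varepsilon$.

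Put $x=w-\theta$. It lies in the box $D=\prod_i[-\theta_i,1-\theta_i]$, whose endpoints we call *floors* and *ceilings*. The *surplus* is $s(x)=\sum_ix_i$, and $s^t=s(x^t)$. The distances from $0$ to the nearest floor and the nearest ceiling are
$$A=\min_i\theta_i=\frac{N-r_{\max}}{N-1},\qquad B=1-\max_i\theta_i=\frac{r_{\min}-1}{N-1}.$$

### 5.1 Theoretical Modeling

Let $\Lambda^*$ be the Legendre transform of the log moment generating function of $(\chi,u)$. It is convex and lower semicontinuous, and it vanishes only at $(\nu,0)$. Its value at the mean of another law is at most the relative entropy of that law. This has two consequences.

* $\Lambda^*$ is finite at the conditional means of a lucky and of an unlucky agent.
* $\Lambda^*(\nu,v)\le Cv^2$ for small $|v|$. To see this, use the density $1+v\psi/\mathbb Eu^+$, where $\psi=1_{\{u>0\}}-\mathbb P(u>0\mid\chi)$.

A *control* is an integrable function $\omega=(\chi_i,u_i)_{i\le N}$ on $[0,T]$ with $\chi_i\in[0,1]$. Its *cost* is $\int_0^TI(\omega)\,d\tau$, where $I(\omega)=\sum_i\Lambda^*(\chi_i,u_i)$. The zero-cost control $\omega_0$ has every pair equal to $(\nu,0)$.

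A *solution* with control $\omega$ is an absolutely continuous path in $D$ that satisfies, almost everywhere,
$$\dot x=H(u-f)+\zeta,\qquad |f_i|\le\tfrac12\chi_i,\qquad f_i=\tfrac12\chi_i\operatorname{sgn}x_i\ \text{ if }x_i\ne0.\tag{5}$$
Here $\zeta_i$ may be positive only when $x_i$ is at its floor, and negative only when $x_i$ is at its ceiling. A *free solution* takes values in $\mathbb R^N$ and has $\zeta=0$. In both cases $\dot s=\sum_i\zeta_i$.

**Lemma 2 (comparison).** *Let each of $x,x'$ be a solution or a free solution, with the same control. Then, almost everywhere,*
$$\frac d{d\tau}\sum_i(x_i-x_i')^+\le\sum_{i:\,x_i>x_i'}(\zeta_i-\zeta_i').$$
*In particular, solutions that start ordered stay ordered, and a solution is determined by its starting point and control.*

*Proof.* Put $d=f-f'$ and $U=\{i:x_i>x_i'\}$. We must show that $\sum_{i\in U}(\bar d-d_i)\le0$. Since $d_i\ge0$ on $U$, this is clear when $\bar d\le0$.

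Suppose $\bar d>0$. The sum equals $\sum_{i\notin U}(d_i-\bar d)$. For $i\notin U$ we have $d_i\le0$, unless $x_i=x_i'=0$. Almost everywhere on that exceptional set, $\dot x_i=\dot x_i'$ and $\zeta_i=\zeta_i'=0$, so $d_i=\bar d$. Every term is therefore nonpositive.

Finally, for two solutions in $D$ and $i\in U$, we have $\zeta_i\le0\le\zeta_i'$. ∎

The next lemma is deterministic. It holds for any box with $0$ in its interior and any inputs $\omega^t=(\chi_i^t,u_i^t)_i$ with $\chi_i^t\in[0,1]$. The intended actions $m_i^t\in[0,1]$ need only equal $p_i^t$ whenever $p_i^t\in\{0,1\}$.

**Lemma 3 (limit paths).** *Consider a sequence of runs of (2)–(3) in the slow-attitude limit, with arbitrary initial states. Suppose that $\Omega\to\int_0^\cdot\omega$ uniformly on $[0,T]$. Then a subsequence of the paths $\tau\mapsto x^{\lfloor\tau/\alpha\rfloor}$ converges uniformly to a solution with control $\omega$.*

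*Proof.* We have $|f_i^t|\le\chi_i^t/2$. By the Arzelà–Ascoli theorem, along a subsequence the initial points converge and the scaled partial sums of $f^t$ converge uniformly to some $\int_0^\cdot f$ with $|f_i|\le\chi_i/2$. Apply the Skorokhod map to each coordinate. The paths converge to an absolutely continuous $x$ with $\dot x=H(u-f)+\zeta$, where $\zeta$ is as required.

Suppose that $x_i>\eta>0$ on a closed time interval. Far along the subsequence, (2) raises $p_i$ there by at least $\alpha_\pi\eta/2$ per round, until $p_i=1$. This takes scaled time at most $2\varepsilon/\eta+\alpha$, which tends to $0$. Hence $f_i=\chi_i/2$ almost everywhere on the interval. The case $x_i<0$ is the same. ∎

Taking as inputs the averages of a control over intervals of length $\alpha$ shows that solutions exist. Taking a box too large to be touched gives free solutions.

**Lemma 4 (from costs to probabilities).** *Fix $T>0$ and $\lambda\ge0$, and let $n=\lfloor T/\alpha\rfloor$.*

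(a) *Let $F\subset D\times D$ be closed. Suppose that no solution of cost at most $\lambda$ has $(x(0),x(T))\in F$. Then for some $\gamma>0$, eventually,*
$$\mathbb P\big((x^0,x^n)\in F\big)\le e^{-(\lambda+\gamma)/\alpha}\quad\text{from every initial state.}$$

(b) *Let $G\subset D\times D$ be relatively open. Suppose that from each point of $D$ some solution of cost at most $\lambda$ has $(x(0),x(T))\in G$. Then for every $\gamma>0$, eventually,*
$$\mathbb P\big((x^0,x^n)\in G\big)\ge e^{-(\lambda+\gamma)/\alpha}\quad\text{from every initial state.}$$

*Proof.* (a) Let $\mathcal K$ be the compact set of input paths of rate at most $\lambda$. For some $\rho>0$, eventually, $\operatorname{dist}(\Omega,\mathcal K)<\rho$ excludes the event. Otherwise compactness and Lemma 3 would produce a forbidden solution. Since sublevel sets are compact, the infimum of the rate over the closed set $\{\operatorname{dist}(\cdot,\mathcal K)\ge\rho\}$ exceeds $\lambda$. Now apply Mogulskii's upper bound.

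(b) Suppose that the bound fails along a sequence. We may assume that $x^0\to z$. Let $\omega$ be the control provided for $z$. By Lemma 3 and uniqueness, there is $\rho>0$ such that, far along the sequence, $\|\Omega-\int_0^\cdot\omega\|_\infty<\rho$ forces the event. Mogulskii's lower bound gives a contradiction. ∎

### 5.2 Dynamics Analysis

Let $\kappa_+$ be the infimum of the costs of free solutions from $0$ in which some coordinate reaches $1$, over all time horizons. Define $\kappa_-$ in the same way with $-1$. These constants depend on $N$ and the noise law but not on the multipliers, and the mirror map exchanges them. Let
$$\mathcal R=\{x\ge0\}\cup\{x\le0\}.$$

**Lemma 5.**

1. *Under $\omega_0$, a solution has constant surplus and lies in $\mathcal R$ from time $N/\nu$ on.*
2. *For each $\lambda$ there is $T_0$ such that every solution on $[0,T_0]$ of cost at most $\lambda$ meets $\mathcal R$.*
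3. *We have $0<\kappa_\pm<\infty$. A free solution $y$ from $0$ of cost at most $\lambda$ satisfies $-\lambda/\kappa_-\le y_i\le\lambda/\kappa_+$.*
4. *Let $L>0$ and $\lambda>\kappa_+L$. Some free solution from $0$ of cost less than $\lambda$ has $y_1>0$ on $(0,T]$ and $y_1(T)=L$. If instead $\lambda>\kappa_-L$, the same holds with the endpoint condition $y_N(T)=-L$.*

*Proof.* 1. Under $\omega_0$, a free solution has $\dot y_i=\bar f-f_i$. So every $y_i^+$ and $y_i^-$ is nonincreasing. If it starts in $D$, it stays there and is the solution. Outside $\mathcal R$ its positive coordinates, which are less than $1$, fall at speed at least $\nu/N$.

2\. Let $M=\max_ix_i$. Outside $\mathcal R$, a maximal coordinate $x_i$ is positive and some $x_j$ is negative. Thus, almost everywhere outside $\mathcal R$,
$$\dot M\le u_i-\bar u-\frac{\chi_i}2+\frac1{2N}\sum_k\chi_k-\frac{\chi_j}N\le-\frac\nu N+|\omega-\omega_0|_1 .$$
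The function $I$ has a positive infimum on the sphere $|\omega-\omega_0|_1=\nu/(2N)$. By convexity, there is $h>0$ with $I(\omega)\ge h\big(|\omega-\omega_0|_1-\nu/(2N)\big)$ everywhere. Hence
$$I(\omega)\ge h\Big(\dot M+\frac\nu{2N}\Big)\quad\text{outside }\mathcal R.\tag{6}$$
Avoiding $\mathcal R$ for time $T$ therefore costs at least $h(\nu T/(2N)-1)$.

3\. A free solution from $0$ has zero surplus, so it is outside $\mathcal R$ whenever it is nonzero. Inequality (6) also holds for free solutions. Integrating it from the last zero before a coordinate reaches $1$ gives $\kappa_+\ge h$. By mirroring, $\kappa_->0$.

Next give agent 1 the lucky conditional mean and all others the unlucky one. Then $y=v\tau He_1$ is a free solution for some $v\ge g-g'>0$, and it has finite cost per unit time. So both constants are finite.

The bounds on $y_i$ follow by scaling. Replacing $y(\tau)$ by $Ly(\tau/L)$ and $\omega(\tau)$ by $\omega(\tau/L)$ preserves (5) and multiplies the cost by $L$.

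4\. Scale a nearly optimal path and stop it when it first reaches the level. Discard the part before its last zero, and sort its coordinates in decreasing order at each time. The sorted path is absolutely continuous. Almost everywhere on the set where a given permutation sorts the path, its derivative is the permuted derivative. It is therefore a free solution for the permuted control, which has the same cost. Its first coordinate is positive after time $0$, because the surplus is zero. ∎

Free solutions do not involve $\theta$, so in part 4 the agents may be labeled as we like. Define
$$K=\min(\kappa_-A,\ \kappa_+B),\qquad A_\lambda=A-\frac\lambda{\kappa_-},\qquad B_\lambda=B-\frac\lambda{\kappa_+}.$$
The next two lemmas say at which surpluses clipping can occur for a given cost.

**Lemma 6.** *Let $\lambda\le K$, let $T_0$ be as in Lemma 5, and let $x$ be a solution on $[0,T_0]$ of cost at most $\lambda$. If $B_\lambda>0$ and $x(T_0)$ touches a ceiling, then $s(x(T_0))\ge B_\lambda$. If $A_\lambda>0$ and $x(T_0)$ touches a floor, then $s(x(T_0))\le-A_\lambda$.*

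*Proof.* At a time when $x\in\mathcal R$, start a free solution $y$ from $0$ with the same control. By Lemma 5(3), $-A\le y_i\le B-B_\lambda$. So $y$ is also a solution in $D$, and Lemma 2 applies.

If $x\le0$ at the starting time, then $x_i\le y_i<B$ afterwards, and no ceiling is touched. Otherwise $x\ge y$ afterwards. If $x_i$ is then at its ceiling,
$$s(x)=\sum_j(x_j-y_j)\ge x_i-y_i\ge B_\lambda .$$
The second claim is the mirror image. ∎

**Lemma 7.**

(a) *Let $0<\lambda\le K$ and $\eta>0$. There is $T$ such that, from every $z\in D$, some solution on $[0,T]$ of cost at most $\lambda$ ends with surplus in $(-A_\lambda-\eta,\,B_\lambda+\eta)$.*

(b) *Suppose $A_K=0<B_K$, and let $0<\eta<B_K$ and $\gamma>0$. There are $T,\beta>0$ such that, from every $z$ with $s(z)\le B_K-\eta$, some solution on $[0,T]$ of cost at most $K+\gamma$ ends with surplus $s(z)+\beta$.*

*Proof.* By Lemma 5(1), we may assume that $z\in\mathcal R$, and we may pad solutions with $\omega_0$ to a common duration. Write $s=s(z)$.

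If $z\ge0$, we first gather the surplus on agent 1. Apply $\chi_i=\nu$ and $u=(se_1-z)/T_1$ for time $T_1$. With all $f_i=\nu/2$, the solution follows the segment from $z$ to $se_1$, except that the first coordinate stops if it reaches its ceiling. The cost is $O(1/T_1)$ uniformly in $z$, so it can be made as small as we like.

(a) By mirroring, it suffices to treat $s\ge B_\lambda+\eta$. Label the agents so that agent 1 has ceiling $B$. Gathering leads to $\min(s,B)\,e_1$. Choose $L>0$ with $\lambda/\kappa_+-\eta<L<\lambda/\kappa_+$, take $y$ from Lemma 5(4), and set
$$x(\tau)=y(\tau)+\min\Big\{s,\ B-\max_{[0,\tau]}y_1\Big\}\,e_1 .$$
Since $\lambda\le K$, the path $y$ stays in $[-A,B]^N$. The added term is nonnegative, so it changes no sign after time $0$. It keeps $x_1\le B$ and decreases only when $x_1=B$. Thus $x$ is a solution, and its final surplus lies in $[0,B-L]$.

(b) Here $K=\kappa_-A$. We may assume that $\gamma<\kappa_+\eta/2$. Choose $0<\beta<\min(\eta/2,\gamma/\kappa_-)$, and label the agents so that agent $N$ has floor $-A$. Gathering loses nothing, because $s<B$. So for either sign of $s$, we may start from a point $x(0)\le s^+e_1$ of surplus $s$.

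Take $y$ from Lemma 5(4), with cost less than $K+\gamma$ and ending at $y_N=-(A+\beta)$. Then $y'=y+s^+e_1$ is a free solution with the same control, and
$$y_i'\le\frac{K+\gamma}{\kappa_+}+B_K-\eta<B-\frac\eta2 .$$
Run $x$ with this control, and put $\ell(\tau)=\int_0^\tau\sum_i\zeta_i^+$. Lemma 2 gives $x_i\le y_i'+\ell$. Since $x_N\ge-A$, the function $\ell$ must reach $\beta$. Stop when it first does. Up to then all $x_i<B$, so the surplus has risen by exactly $\beta$. ∎

We can now describe the total attitude over time.

**Theorem 2.** *In the slow-attitude limit, the following hold in probability, uniformly over initial states.*

1. *If $\alpha\log t\to\lambda\in(0,K)$, then*
$$s^t-\max\big\{-A_\lambda,\ \min\{s^0,B_\lambda\}\big\}\to0 .$$
2. *If $\lambda>K$, then, uniformly over deterministic times $t\ge e^{\lambda/\alpha}$,*
$$s^t\to s^*:=B_K-A_K .$$

*Proof.* By (3), a step that lowers the surplus ends on a ceiling, and a step that raises it ends on a floor. Take $T_0$ from Lemma 5(2) for cost $K$, and put $n_0=\lfloor T_0/\alpha\rfloor$.

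*Part 1.* Fix $0<\eta<\min(A_\lambda,B_\lambda)$. Each of the following three events has probability tending to $1$.

(E1) $|s^{n_0}-s^0|<\eta$.

This follows from Lemma 5(1) and Lemma 4(a) at cost $0$.

(E2) Between rounds $n_0$ and $t$, every decrease of the surplus ends above $B_\lambda-\eta$, and every increase ends below $-A_\lambda+\eta$.

Indeed, apply Lemmas 6 and 4(a) to the $n_0$ rounds preceding a given round. A violation in that round has probability at most $e^{-(\lambda+\gamma)/\alpha}$ for some $\gamma>0$. Now take a union bound.

(E3) In some round between $n_0$ and $t$, the surplus lies in $(-A_\lambda-\eta,\,B_\lambda+\eta)$.

To see this, apply Lemma 7(a) with $\eta/2$ and a cost slightly below $\lambda$, and then Lemma 4(b). For some $\lambda'<\lambda$, each block of $\lfloor T/\alpha\rfloor$ rounds ends in this interval with conditional probability at least $e^{-\lambda'/\alpha}$. There are $e^{(\lambda+o(1))/\alpha}$ blocks.

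Assume all three events. If $s^{n_0}\in[-A_\lambda+\eta,B_\lambda-\eta]$, then by (E2) the surplus does not move. If $s^{n_0}>B_\lambda-\eta$, then by (E2) it is nonincreasing and stays above $B_\lambda-\eta$, and by (E3) it ends below $B_\lambda+\eta$. The remaining case is symmetric. Together with (E1), this puts $s^t$ within $2\eta$ of the stated value.

*Part 2.* Fix $\eta>0$. Apply part 1 to the last $\lfloor e^{\lambda'/\alpha}\rfloor$ rounds before $t$, with $\lambda'$ slightly below $K$. With probability tending to $1$,
$$-A_K-\eta\le s^t\le B_K+\eta .$$
If $A_K=B_K=0$, we are done. Otherwise, by mirroring, assume $A_K=0<B_K$ and $\eta<B_K$. It remains to exclude $s^t\le B_K-\eta$.

Apply Lemmas 6 and 4(a) at cost exactly $K$. They give $\gamma>0$, which we may take with $K+4\gamma<\lambda$, such that for all $k\ge n_0$,
$$\mathbb P\big(x^k\text{ touches a ceiling and }s^k\le B_K-\eta\big)\le e^{-(K+4\gamma)/\alpha}.$$
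Consider the window of the last $\lfloor e^{(K+3\gamma)/\alpha}\rfloor$ rounds up to $t$. With probability tending to $1$, the displayed event occurs nowhere in this window. In that case, by backward induction, $s^t\le B_K-\eta$ forces the surplus to be nondecreasing and at most $B_K-\eta$ throughout the window.

Take $T$ and $\beta$ from Lemma 7(b), and divide the window into blocks of $\lfloor T/\alpha\rfloor$ rounds. Call a block successful if it starts with surplus above $B_K-\eta$ or raises the surplus by more than $\beta/2$. By Lemma 4(b), each block succeeds with conditional probability at least $e^{-(K+2\gamma)/\alpha}$. So, with probability tending to $1$, more than $2N/\beta$ blocks succeed. The surplus ranges over an interval of length $N$, so this is incompatible with the behavior forced above. ∎

In words, the surplus is confined to an interval whose ends move inward linearly in $\log t$. When one end reaches zero, the surplus settles at the other end. This determines how the agents play.

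**Theorem 3.** *In the slow-attitude limit, let $n=\lceil e^{\lambda/\alpha}\rceil$.*

1. *Suppose $\kappa_+(r_{\min}-1)>\kappa_-(N-r_{\max})$. If $\lambda>K$, then $\mathbb E\Gamma_n\to1$ uniformly over initial states. Moreover, for each $\eta>0$, eventually, $\liminf_k\Gamma_k\ge1-\eta$ almost surely from every initial state.*
2. *If the inequality is strictly reversed, the same holds with $1-\Gamma$ in place of $\Gamma$.*
3. *If $0<\lambda<K$, then from a fixed initial state $\mathbb E\Gamma_n\to1$ if $s^0>0$, and $\mathbb E\Gamma_n\to0$ if $s^0<0$.*

*Proof.* The inequality in part 1 says that $\kappa_+B>\kappa_-A$, that is, $s^*>0$. By Theorem 2 and the boundedness of the surplus, $\frac1n\sum_{t<n}\mathbb E|s^t-s^*|\to0$. Lemma 1 applies with $\vartheta=\theta$, and gives
$$s^*\,(1-\mathbb E\Gamma_n)\le\frac1n\sum_{t<n}\mathbb E[\bar q^{\,t}s^t]+o(1)\le o(1).$$
The block argument gives the almost sure statement. Part 2 is the mirror image.

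For part 3 with $s^0>0$, repeat the estimate with $\min(s^0,B_\lambda)$ in place of $s^*$, using Theorem 2(1) for $\alpha n\le t<n$. The case $s^0<0$ is again the mirror image. ∎

The designer's initialization therefore governs play for $e^{(K+o(1))/\alpha}$ rounds. After that, only the game and the noise law matter.

## 6 Evaluation

### 6.1 Comparison of Noise Laws

**Corollary 1.** *If $\xi$ is symmetric, and in particular if exploration is the only noise, then $s^*=(r_{\min}+r_{\max}-N-1)/(N-1)$. In the sense of Theorem 3, cooperation prevails if $r_{\min}+r_{\max}>N+1$, and defection prevails if $r_{\min}+r_{\max}<N+1$.*

*Proof.* The mirror map preserves the noise law, so $\kappa_+=\kappa_-$ and $s^*=B-A$. ∎

The sign of $s^0$, and hence early play, depends on the average multiplier. Long-run play depends only on the two extreme multipliers, since these determine the nearest floor and the nearest ceiling.

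For a common multiplier $r$ and general noise, the threshold in Theorem 3 is
$$r^*=\frac{\kappa_++N\kappa_-}{\kappa_++\kappa_-}.$$

**Theorem 4.**

1. *For every noise law of Section 4, $2-1/N\le r^*\le N-1+1/N$.*
2. *Both bounds are sharp. Rare large gains approach the upper bound, and rare large losses approach the lower bound.*
3. *If $\delta=0$ and $\xi$ is Gaussian with variance $\sigma^2$, then $\kappa_\pm=2/\sigma^2$ for every $N$.*

*Proof.* Let $y$ be a free solution from $0$.

1\. Its coordinates sum to zero. If one of them equals $1$, another is at most $-1/(N-1)$. Thus $\kappa_-\le(N-1)\kappa_+$, and by mirroring $\kappa_+\le(N-1)\kappa_-$. These are the stated bounds.

2\. Take $\delta=0$ and $W\ge2$. Let $\xi=W$ with probability $e^{-NW}$, and $\xi=0$ otherwise. We leave $\xi$ uncentered, which changes nothing because $H\mathbf 1=0$.

Controls of finite cost have $\chi_j=1$ and $u_j\ge0$. While $y_i<0$, some other coordinate is positive, so $-\dot y_i\le(\sum_ju_j-1)/N$. Since $\mathbb Ee^{N\xi}\le2$, we have $\Lambda^*(1,u)\ge Nu-1$. Therefore
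$$I(\omega)\ge N\Big(\sum_ju_j-1\Big)\ge-N^2\dot y_i ,$$
and $\kappa_-\ge N^2$.

Now hold $u_1=W$ and keep the other inputs at their mean. This costs $NW$ per unit time, and raises $y_1$ at speed $\frac{N-1}N(W-We^{-NW}-1)$. So $\kappa_+\le N^2/(N-1)+o(1)$ as $W\to\infty$. With part 1, this gives $\kappa_-/\kappa_+\to N-1$. Replacing $\xi$ by $-\xi$ gives the other extreme.

3\. Here $I(\omega)=|u|^2/(2\sigma^2)$. The function $Z=\frac12\sum_i|y_i|$ is at least $\max_i|y_i|$, and almost everywhere
$$\dot Z=\langle f,\dot y\rangle=\langle Hf,u\rangle-|Hf|^2\le\tfrac14|u|^2 .$$
So $\kappa_\pm\ge2/\sigma^2$. The controls $u=\pm2He_1$, with $y=\pm\tau He_1$, attain this value. ∎

In a large group, the shape of the noise alone can move the required multiplier from about $2$ to about $N-1$. A windfall pushes one attitude against its ceiling, where attitude is lost. An accident pushes one against its floor, where attitude is created.

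For Gaussian shocks without exploration and $r<(N+1)/2$, cooperation that starts from a positive surplus lasts for
$$\exp\Big(\frac{2(r-1)+o(1)}{(N-1)\sigma^2\alpha}\Big)$$
rounds, in the sense of Theorem 3.

### 6.2 Performance in the Benchmark Games

The PD in [1] has $(\mathsf T,\mathsf R,\mathsf P,\mathsf S)=(5,3,1,0)$. After normalization, $\theta_C=4/5$ and $\theta_D=2/5$, so $\bar\theta=3/5$. Theorem 1(4) applies at the learning rates used there. For any positive exploration rate and any initial attitudes, almost surely $p_1+p_2\le1$ from some round on. The probability $p_1p_2$ of intended mutual cooperation then never again exceeds $1/4$.

The public goods game in [1] has $N=3$ and $r=2$. It lies exactly on the threshold, where we can give an answer with no limit on the rates.

**Theorem 5.** *Let $r_i=(N+1)/2$ for all $i$, let $\xi=0$, and let $\delta>0$. For all learning rates and every initial state, $\Gamma_n\to1/2$ almost surely.*

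*Proof.* Suppose that, for a sufficiently large fixed number of rounds, agent 1 explores and defects while all others explore and cooperate. The state is then $w=p=e_1$, whatever it was before. Hitting and return times to this state thus have geometric tails. By the renewal-reward theorem, $\Gamma_n$ converges almost surely to a constant that does not depend on the initial state. Since every $\theta_i=1/2$, the mirror map preserves the model and sends $\Gamma_n$ to $1-\Gamma_n$. The constant is therefore $1/2$. ∎

## 7 Conclusion

Under noise, the initial attitudes of SA-IGA agents control only a transient, although an exponentially long one. Clipping then selects the total attitude, and with it the outcome. We identified this outcome for the PD and for public goods games of any size, and found how it depends on unequal multipliers and on the skewness of the noise.

The results have two main limits. For $N\ge3$, the threshold is proved only when attitudes move slowly relative to policies, and we do not know whether it is the same at every ratio of learning rates. Also, the policy step uses the exact gradient, as in SA-IGA. The Q-learning variant SA-PGA, which is used in most of the experiments of [1], conserves total attitude only approximately and is not covered by our theorems.
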